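# A Dynamic Programming Proof of Convergence for Sampling-Based Reinforcement Learning Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Amortila, Precup, Panangaden and Bellemare that synchronous reinforcement learning algorithms with a constant step-size converge exponentially fast to a unique stationary distribution. We show that this distribution is the law of a value function whose state includes the stream of samples. It therefore exists for the same reason that ordinary value functions do, and no theorem of optimal transport is needed. We recover the original contraction factors for TD(0), TD($\lambda$), Monte Carlo evaluation, Q-Learning, SARSA and Expected SARSA. The same equation also handles optimistic policy iteration with step-size one. The remaining convergence claim of the original paper concerns Double Q-Learning, and we show that it is false.

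## 1 Introduction

The value function of a discounted Markov decision process (MDP) exists because the Bellman operator shrinks distances in the supremum norm. This argument works on any state space, however large, provided that the rewards are bounded.

Sampling-based algorithms seem to call for heavier tools. Consider synchronous TD(0), which draws a fresh transition $(r_s,s'_s)$ from every state $s$ and sets

$$V_{n+1}(s)=(1-\alpha)V_n(s)+\alpha\big(r_s+\gamma V_n(s'_s)\big).\tag{1}$$

For constant $\alpha$, the iterates generally keep fluctuating. The main theorem of Amortila et al. (2020, Proposition 4.1 and Theorem 4.1) says that their laws nevertheless converge. For every $\alpha\in(0,1]$ and every initial law with a finite first moment, they approach a unique stationary distribution in the Wasserstein metric, at rate $(1-\alpha+\alpha\gamma)^n$. The proof finds a fixed point in a space of probability measures. It imports from optimal transport both the existence of optimal couplings and the fact that this space is a complete metric space.

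We show that the ordinary dynamic programming argument suffices. Once the stream of samples is made part of the state, Equation (1) becomes a Bellman equation with discount factor $1-\alpha+\alpha\gamma$. Its solution, evaluated at a random stream, has a stationary law. Convergence follows by comparing any run of the algorithm with a run started from this law.

We first treat TD(0) and the other contractive algorithms, obtaining uniqueness without a moment condition. We then solve the same equation for optimistic policy iteration, which gives a shorter proof of the second convergence theorem of Amortila et al. The fixed-point device we use is classical in dynamical systems. Section 7 credits it and compares our proof with the known alternatives.

## 2 Background

We work with a finite MDP $(\mathcal S,\mathcal A,\mathcal R,\mathcal P,\gamma)$, with rewards in $[0,R_{\max}]$ and $\gamma\in[0,1)$. Put $V_{\max}=R_{\max}/(1-\gamma)$. The Bellman operators $\mathcal T^\pi$ and $\mathcal T^\star$ are monotone $\gamma$-contractions in the infinity norm $\|\cdot\|$ (Puterman, 1994). Their fixed points are written $v^\pi,v^\star$ for values and $q^\pi,q^\star$ for action-values.

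For a measurable space $\mathcal X$, let $B(\mathcal X)$ be the space of bounded measurable maps $\mathcal X\to\mathbb R^d$ with the supremum norm. It is complete, since a uniformly Cauchy sequence converges uniformly and its limit is bounded and measurable. By Banach's theorem, every contraction of $B(\mathcal X)$ has a fixed point.

### 2.1 The Wasserstein Distance

Let $\mathcal M(\mathbb R^d)$ be the set of probability measures with a finite first moment. For $\mu,\nu\in\mathcal M(\mathbb R^d)$, define

$$\mathcal W(\mu,\nu)=\inf\ \mathbb E\|X-Y\|<\infty,$$

where the infimum runs over couplings, that is, pairs with $X\sim\mu$ and $Y\sim\nu$. We use nothing about $\mathcal W$ beyond this definition, not even the triangle inequality.

## 3 A Bellman Equation on the Space of Samples

We adopt the formalism of Amortila et al. One iteration draws a sample $\omega$ from a probability space $\Omega$ and applies the map

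$$F_\omega(f)=(1-\alpha)f+\alpha\widehat{\mathcal T}(f,\omega),$$

where the target $\widehat{\mathcal T}:\mathbb R^d\times\Omega\to\mathbb R^d$ is measurable. Successive samples are i.i.d. and independent of the initialization. We write $\mu K$ for the law of $F_\omega(f)$ when $f\sim\mu$ is independent of $\omega$. The $n$-th iterate then has law $\mu K^n$, and $\psi$ is *stationary* if $\psi K=\psi$.

A *stream* is a sequence $w=(\omega_1,\omega_2,\dots)\in\Omega^{\mathbb N}$, and its *tail* is $w'=(\omega_2,\omega_3,\dots)$. We give $\Omega^{\mathbb N}$ the product measure.

**Definition 3.1 (Stream equation).** The stream equation for a measurable map $Z:\Omega^{\mathbb N}\to\mathbb R^d$ is

$$Z(w)=F_{\omega_1}\big(Z(w')\big).\tag{2}$$

**Lemma 3.1.** *If $Z$ satisfies (2) almost surely, then its law $\psi$ is stationary.*

*Proof.* The tail $w'$ has the same law as $w$ and is independent of $\omega_1$. The two sides of (2) therefore have laws $\psi$ and $\psi K$. ∎

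## 4 Convergence via Dynamic Programming

We begin with TD(0), for which $\omega=(r_s,s'_s)_{s\in\mathcal S}$.

**Proposition 4.1.** *Let $0<\alpha\le1$ and $\rho=1-\alpha+\alpha\gamma$. For all $\omega,f,g$, the TD(0) update satisfies*

$$\|F_\omega(f)-F_\omega(g)\|\le\rho\|f-g\|,\qquad \|F_\omega(0)\|\le V_{\max}.\tag{3}$$

*Proof.* At state $s$, the difference equals $(1-\alpha)(f-g)(s)+\alpha\gamma(f-g)(s'_s)$, and $F_\omega(0)(s)=\alpha r_s$. ∎

**Theorem 4.1.** *Consider TD(0) with $0<\alpha\le 1$, or any update satisfying (3) with $\rho<1$. There is exactly one stationary distribution $\psi$, and it has bounded support. For all $\mu,\nu\in\mathcal M(\mathbb R^d)$ and $n\ge1$,*

$$\mathcal W(\mu K^n,\nu K^n)\le\rho^n\,\mathcal W(\mu,\nu).\tag{4}$$

*In particular, $\mathcal W(\mu K^n,\psi)\le\rho^n\,\mathcal W(\mu,\psi)\to0$.*

*Proof.* By (3), $\|F_\omega(f)\|\le V_{\max}+\rho\|f\|$, so an update preserves both boundedness and integrability.

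*Existence.* Define $(\Phi Z)(w)=F_{\omega_1}(Z(w'))$. By (3), $\Phi$ is a $\rho$-contraction of $B(\Omega^{\mathbb N})$. Its fixed point is a bounded solution of (2), whose law $\psi$ is stationary by Lemma 3.1.

*Convergence.* Take any coupling $(f_0,g_0)$ of $\mu$ and $\nu$, and update both with the same fresh samples. By (3),

$$\|f_n-g_n\|\le\rho^n\|f_0-g_0\|.\tag{5}$$

Taking expectations and then the infimum over couplings gives (4).

*Uniqueness.* Inequality (5) needs no moments. If $\mu$ and $\nu$ are both stationary and $h$ is bounded and Lipschitz, then $\int h\,d\mu-\int h\,d\nu=\mathbb E[h(f_n)-h(g_n)]\to0$ by bounded convergence. Hence $\mu=\nu$. ∎

Appendix A checks (3) for the algorithms in Table 1. Theorem 4.1 thus applies to each of them for every $\alpha\in(0,1]$, with the factors stated by Amortila et al.

| Algorithm | Contraction factor $\rho$ |
|---|---|
| Monte Carlo evaluation | $1-\alpha$ |
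| TD($\lambda$) | $1-\alpha+\alpha\gamma\frac{1-\lambda}{1-\lambda\gamma}$ |
| Q-Learning, SARSA, Expected SARSA | $1-\alpha+\alpha\gamma$ |

*Table 1: Further algorithms covered by Theorem 4.1.*

Their table also lists Double Q-Learning. That algorithm selects an action with one estimate and evaluates it with another, so its target is discontinuous. Appendix B shows that its limiting law can depend on the initialization, so this entry cannot be proved by any method.

## 5 The Stationary Distribution as a Value Function

For TD(0), Equation (2) is literally a Bellman equation. Write $z(s,w)=Z(w)(s)$, and let $(r_s,s'_s)$ be the transition recorded in $\omega_1$. Then

$$z(s,w)=\alpha r_s+(1-\alpha)\,z(s,w')+\alpha\gamma\,z(s'_s,w').\tag{6}$$

When $\rho>0$, this describes a Markov reward process on $\mathcal S\times\Omega^{\mathbb N}$ with discount factor $\rho$. From $(s,w)$ it earns $\alpha r_s$. It then moves to $(s,w')$ with probability $(1-\alpha)/\rho$, and to $(s'_s,w')$ otherwise. The stationary distribution is the law of its value function $z(\cdot,w)$ at a random stream.

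Taking expectations in (6) gives $\mathbb EZ=(1-\alpha)\mathbb EZ+\alpha\mathcal T^\pi\mathbb EZ$. Hence $\mathbb EZ=v^\pi$, in agreement with Theorem 5.1 of Amortila et al.

## 6 Convergence via Coalescence: Optimistic Policy Iteration

Let $\Pi$ be the set of deterministic policies, and let $\pi_Q\in\Pi$ be greedy for $Q$. We break ties by a fixed ordering of the actions; Appendix C covers any other measurable rule. Let $G^\pi$ be a table of independent discounted returns, where $G^\pi(s,a)$ is obtained by taking $a$ in $s$ and then following $\pi$. Thus $\mathbb EG^\pi=q^\pi$.

With step-size one, optimistic policy iteration replaces $Q$ by a fresh copy of $G^{\pi_Q}$. The following is Theorem 6.1 of Amortila et al., with a rate added.

**Theorem 6.1.** *For $\alpha=1$, optimistic policy iteration has a unique stationary distribution $\varphi$. From any initial law, it converges to $\varphi$ exponentially fast in total variation and in $\mathcal W$.*

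To fit the setting of Section 3, we let one sample contain an independent table for every policy: $\omega=(G^\pi)_{\pi\in\Pi}$ and $F_\omega(Q)=G^{\pi_Q}$. An update reads only one table, so the law of the algorithm is unchanged.

Let $\pi^+=\pi_{q^\pi}$ be the policy that exact policy iteration chooses after $\pi$. Call $\omega$ *good* if $\pi_{G^\pi}=\pi^+$ for every $\pi$. The next lemma is a simultaneous form of the probabilistic policy improvement property of Amortila et al.

**Lemma 6.1 (Good samples occur).** *A sample is good with probability $p>0$.*

*Proof.* A bounded random variable is at least its mean with positive probability, and likewise at most its mean. By independence, there is positive probability that, for all $\pi,s,a$,

$$G^\pi(s,a)\ge q^\pi(s,a)\ \text{ if }a=\pi^+(s),\qquad G^\pi(s,a)\le q^\pi(s,a)\ \text{ otherwise.}\tag{7}$$

Raising the selected entry and lowering the others does not change the greedy choice. ∎

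We also recall why exact policy iteration terminates.

**Lemma 6.2 (Termination).** *If each $\pi_{j+1}\in\Pi$ is greedy for $q^{\pi_j}$, starting from $\pi_0\in\Pi$, then $q^{\pi_j}=q^\star$ for all $j\ge|\Pi|-1$.*

*Proof.* We have $\mathcal T^{\pi_{j+1}}q^{\pi_j}=\mathcal T^\star q^{\pi_j}\ge q^{\pi_j}$. Iterating $\mathcal T^{\pi_{j+1}}$ gives $q^{\pi_{j+1}}\ge\mathcal T^\star q^{\pi_j}\ge q^{\pi_j}$. Two of $\pi_0,\dots,\pi_{|\Pi|}$ coincide, so these are equalities for some $j<|\Pi|$, which forces $q^{\pi_j}=q^\star$. This persists, because a policy greedy for $q^\star$ is optimal. ∎

*Proof of Theorem 6.1.* Put $L=|\Pi|+1$. By Lemma 6.2, $|\Pi|$ good updates bring the greedy policy to $\pi_{q^\star}$ from any starting point. Any composition of $L$ good updates is therefore a constant map.

Almost every stream contains $L$ consecutive good samples. Then $F_{\omega_1}\circ\cdots\circ F_{\omega_n}$ is constant for all large $n$, with a value $Z(w)$ that does not depend on $n$. This $Z$ is measurable, being the limit of these compositions evaluated at $0$. Splitting off $F_{\omega_1}$ gives (2) almost surely, so the law $\varphi$ of $Z$ is stationary.

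Now start one run from $\mu$ and one from $\varphi$, using the same samples. They agree after the first block of $L$ good samples. They therefore differ at time $n$ with probability at most $(1-p^L)^{\lfloor n/L\rfloor}$. This bounds the total variation distance, and taking $\mu$ stationary gives uniqueness. For $n\ge1$ all entries lie in $[0,V_{\max}]$, so $V_{\max}$ times the same quantity bounds $\mathcal W$. ∎

## 7 Related Work

The convergence statements, the same-sample coupling and the idea of following exact policy iteration with positive probability are due to Amortila et al. (2020). Their contraction argument adapts that of Dieuleveut et al. (2020). Iosifescu (2003) and Gupta and Haskell (2020) also work through contraction of the Markov operator, and Zhang et al. (2024) treat more general noise for small step-sizes. Compared with the original proof, ours removes the optimal coupling and the metric and completeness properties of the Wasserstein space (Villani, 2008). It needs only the completeness of bounded functions under the supremum norm.

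The closest alternative is backward iteration (Letac, 1986; Diaconis and Freedman, 1999). One proves that the reversed compositions converge almost surely, matches their laws with those of the forward iterates, and passes to the limit to obtain stationarity. The reversed compositions are the Picard iterates of our operator $\Phi$, so both proofs construct the same random variable. In Theorem 4.1, one use of Banach's theorem replaces the first and third steps, and the second is not needed. This saving relies on bounded rewards and on contraction for every sample, whereas Diaconis and Freedman allow contraction on average. In reinforcement learning, Kalathil et al. (2014) use backward simulation to study empirical Q-value iteration, and Gerstenberg et al. (2022) solve the distributional Bellman equation by random series.

Solving an equation like (2) by contraction is the graph transform method for invariant graphs (Hirsch et al., 1977; Stark, 1997). Contraction at the level of random variables also appears in Hutchinson and Rüschendorf (1998). We claim no novelty for this device. Our contribution is to recognize it here as ordinary dynamic programming and to derive both convergence theorems from one equation.

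The construction of $Z$ in Section 6 is coupling from the past (Propp and Wilson, 1996). It replaces the original analysis of communicating classes and the appeal to the convergence theorem for finite chains. The event (7) replaces an appendix on products of distribution functions. Oliviers and Vinnicombe (2026) also chain together policy improvements of positive probability, in proving convergence of Monte Carlo optimistic policy iteration to $q^\star$.

## 8 Conclusion and Future Work

For the contractive algorithms considered here, distributional convergence reduces to solving one Bellman equation and coupling two runs. For optimistic policy iteration with step-size one, the same equation is solved by reading finitely many samples. We have not treated optimistic policy iteration with $\alpha<1$, where exact coalescence fails. It would also be useful to know which extra assumptions restore a unique limit for Double Q-Learning.

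## Appendix A: The Other Contractive Algorithms

Each target below lies in $[0,V_{\max}]$ when the current estimate is $0$. If it is $\beta$-Lipschitz in that estimate for every sample, then (3) holds with $\rho=1-\alpha+\alpha\beta$. It remains to read off $\beta$.

**Monte Carlo evaluation.** The target is a sampled return and does not involve the estimate, so $\beta=0$.

**TD($\lambda$).** For $0\le\lambda<1$, the target is

$$(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\Big(\sum_{i<k}\gamma^ir_i+\gamma^kV(s_k)\Big).$$

Hence $\beta=(1-\lambda)\sum_{k\ge1}\lambda^{k-1}\gamma^k=\gamma\frac{1-\lambda}{1-\lambda\gamma}<1$. The case $\lambda=1$ is Monte Carlo evaluation.

**Q-Learning, SARSA and Expected SARSA.** As in Amortila et al., the last two are $\varepsilon$-greedy with a fixed base policy $\pi$. All three targets have the form

$$r+\gamma\Big((1-e)\max_{b}Q(s',b)+e\sum_b\kappa(b)\,Q(s',b)\Big),$$

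where $e\in[0,1]$ and the probability vector $\kappa$ depend only on the sample:

- Q-Learning has $e=0$.
- Expected SARSA has $e=\varepsilon$ and $\kappa=\pi(\cdot|s')$.
- SARSA has $e\sim\mathrm{Bernoulli}(\varepsilon)$ and $\kappa=\delta_{a'}$ with $a'\sim\pi(\cdot|s')$.

Maxima and averages are 1-Lipschitz, so $\beta=\gamma$.

## Appendix B: A Counterexample for Double Q-Learning

Synchronous Double Q-Learning (van Hasselt, 2010) keeps tables $Q^A,Q^B$ and tosses a fair coin to decide which one to update. For $\alpha=1$, an update of $Q^A$ sets

$$Q^A(s,u)\leftarrow r+\gamma\,Q^B\big(s',\operatorname{argmax}_{u'}Q^A(s',u')\big)$$

at every state-action pair $(s,u)$, and symmetrically for $Q^B$. (The display in Amortila et al. has $s$ as the first argument of $Q^B$, which we read as a misprint.) The following contradicts their Theorem A.6 and the corresponding contraction factor.

**Proposition B.1.** *For $\alpha=1$ and any $\gamma\in(0,1)$, there is an MDP with two deterministic initializations from which Double Q-Learning does not converge to a common law.*

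*Proof.* Take states $x,y,z_a,z_b$ and actions $a,b$. Both actions lead from $x$ to $y$. At $y$, action $u$ leads to the absorbing state $z_u$. The reward at $(y,a)$ is a fair bit, and all other rewards are zero.

In *run $u$*, both tables start at $1$ on state $z_u$ and at $0$ elsewhere. The entries at the other absorbing state remain $0$. The entries at $z_u$ remain in $(0,1]$. They tend to $0$ almost surely, because their maximum shrinks by a factor $\gamma$ over any period in which both tables are updated.

Condition on the coin tosses, and consider a time by which both tables have been updated. Let $\xi^A,\xi^B$ be the rewards at $(y,a)$ used in their latest updates. These are independent fair bits. For $C\in\{A,B\}$,

$$\big(Q^C(y,a),\,Q^C(y,b)\big)=\begin{cases}(\xi^C+\delta^C,\ 0)&\text{in run }a,\\ (\xi^C,\ \delta^C)&\text{in run }b,\end{cases}$$

where $\delta^C\in(0,1)$ tends to $0$ with time.

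In run $a$, table $A$ always selects $a$ at $y$. In run $b$, it does so exactly when $\xi^A=1$. The next update of $Q^A$ therefore writes $\gamma\xi^B+o(1)$ at $x$ in run $a$, and $\gamma\xi^A\xi^B+o(1)$ in run $b$. Hence $Q^A_n(x,a)/\gamma$ converges in law to $\mathrm{Bernoulli}(1/2)$ in run $a$ and to $\mathrm{Bernoulli}(1/4)$ in run $b$. ∎

## Appendix C: Other Tie-Breaking Rules in Section 6

Let $Q\mapsto\pi_Q$ be any measurable greedy selection. We redefine good samples so that $L=|\Pi|+|\mathcal S|+1$ good updates compose to a constant map. The rest of the proof of Theorem 6.1 is then unchanged.

Let policies whose return tables have the same law share one table in $\omega$. If $\gamma=0$, there is only one table and every update is constant, so assume $\gamma>0$.

Call $(s,a)$ *noisy* if $r+\gamma v^\star(s')$ is not almost surely constant. Let $D_0$ be the set of states with a noisy optimal action. Obtain $D_{k+1}$ from $D_k$ by adding the states with an optimal action that enters $D_k$ with positive probability. These sets stabilize at $D=D_{|\mathcal S|-1}$. Let $\pi^\star$ take, at each state of $D$, an action witnessing its first inclusion, and any optimal action elsewhere.

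Put $\pi^+=\pi^\star$ if $q^\pi=q^\star$, and $\pi^+=\pi_{q^\pi}$ otherwise. Call a sample good if (7) holds, strictly for every entry that is not almost surely constant. This still has positive probability. For a good sample, every maximizer of $G^\pi(s,\cdot)$ maximizes $q^\pi(s,\cdot)$. Moreover, $\pi^+(s)$ is the only maximizer whenever its entry is nonconstant.

By Lemma 6.2, along a sequence of good updates the policy is optimal from step $|\Pi|$ onward. For an optimal $\pi$, the law of total variance gives

$$\operatorname{Var}G^\pi(s,a)=\operatorname{Var}\big(r+\gamma v^\star(s')\big)+\gamma^2\sum_{t}\mathcal P(t|s,a)\operatorname{Var}G^\pi(t,\pi(t)).$$

Thus $G^\pi(s,\pi^\star(s))$ is nonconstant for $s\in D_0$, and also for $s\in D_{k+1}$ if $\pi=\pi^\star$ on $D_k$. By induction, after $|\mathcal S|$ further good updates the policy equals $\pi^\star$ on $D$.

Outside $D$, optimal actions are never noisy and never enter $D$. The return from such a state $s$ is therefore exactly $v^\star(s)$ under every optimal policy. Hence the current policy shares its table with $\pi^\star$, and the next update outputs $G^{\pi^\star}$ whatever the initialization. ∎
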